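# Two-way Sparse Reduced-rank Regression under All Schatten Norm Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider multiple response linear regression with a coefficient matrix that has low rank and few nonzero rows and columns. Ma, Ma and Sun gave an efficient estimator that is minimax optimal up to a logarithmic factor under squared Schatten-$q$ losses with $1\le q\le2$. We construct one polynomial-time estimator for all $1\le q\le\infty$. It allows correlated designs, adapts to the rank and both sparsity levels, and needs no bound on the condition number of the coefficient matrix. It attains the exact minimax rate for $q\le2$ and loses at most the square root of a logarithm for $q\le4$. For $q>4$, its rate is optimal among polynomial-time estimators up to subpolynomial factors, assuming the bipartite planted clique hypothesis. A deterministic version, given the rank and the sparsity levels, has the same guarantees for $q\le4$ under sub-Gaussian noise.

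## 1 Introduction

Many studies relate a large number of responses to a large number of predictors using few observations. The basic model is
$$Y=XA+Z,\tag{1}$$
with responses $Y\in\mathbb R^{n\times m}$, a fixed design $X\in\mathbb R^{n\times p}$, and independent noise entries of variance $\sigma^2$. In *two-way sparse reduced-rank regression*, $A$ has at most $s$ nonzero rows, at most $k$ nonzero columns, and rank at most $r$, where $1\le r\le s\wedge k$. Accuracy is measured by the squared Schatten norm $L_q=\|\widehat A-A\|_q^2$.

Put $N=p\vee m$ and $\ell=\log N$. For Gaussian noise, Ma, Ma and Sun (2020, Theorem 1) proved that their Double Projected Penalization (DPP) estimator satisfies, with high probability,
$$L_q\lesssim\sigma^2r^{2/q-1}(s+k)(r+\ell),\qquad1\le q\le2.\tag{2}$$
They assume a sparse eigenvalue condition, a bounded ratio $\sigma_1(A)/\sigma_r(A)$, and
$$\sigma_r^2(A)\ge C\sigma^2\{n+k\sqrt{n\ell}+s(r+\ell)\}.\tag{3}$$

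The range $q\le2$ omits the operator norm, which controls the error in every linear combination of the responses. For $q>2$, (2) gives only the Frobenius bound, and DPP can do no better (Remark 2). We ask how much of this loss an efficient estimator can avoid.

**Main contributions.** We give an adaptive estimator that removes the logarithmic gap in (2), improves on it by a power of $r$ for every $q>2$, and works at lower signal strength. For example, let $s=k\le\sqrt{n\wedge m}$. Omitting $\sigma^2$ and logarithms, the rates are as follows.

| | $1\le q\le2$ | $2<q\le4$ | $4<q\le\infty$ |
|---|---|---|---|
| DPP | $r^{2/q}s$ | $rs$ | $rs$ |
| This paper | $r^{2/q}s$ | $r^{2/q}s$ | $\sqrt r\,s$ |
| Minimax | $r^{2/q}s$ | $r^{2/q}s$ | $r^{2/q}s$ |

Under a planted clique hypothesis, the gap in the last column cannot be closed in polynomial time, however strong the signal. We determine the polynomial-time rate for larger $s$ and $k$ as well. We also treat sub-Gaussian noise without generating independent samples, a setting that Ma, Ma and Sun left open.

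**Connection to the literature.** Bunea, She and Wegkamp (2012) and She (2017) studied prediction under row sparsity and low rank. Yang, Ma and Buja (2016) treated two-way sparsity with identity design and $q\le2$. The closest later work on model (1) is Yu, Gupta and Kolar (2020). Their method takes the rank and sparsity levels as inputs, allows non-Gaussian noise, and is near optimal in Frobenius norm. Our Theorem 2 gives the exact rate in that norm and extends to $q>2$.

For sparse submatrix denoising, Ma and Wu (2015a) found the minimax rates under all unitarily invariant norms. Ma and Wu (2015b) showed that computational barriers arise in that model for $q>2$. Here a lower bound on $\sigma_r(A)$ postpones polynomial gaps to $q>4$. The scale $s\sqrt r$ is that of the computational threshold in sparse PCA (Berthet and Rigollet, 2013).

Several ingredients are borrowed. Alternating projected regressions and the generation of independent samples come from DPP. Exchange algorithms for sparse regression were analyzed by Shalev-Shwartz, Srebro and Zhang (2010) and Axiotis and Sviridenko (2020), and used for groups by Hazimeh, Mazumder and Radchenko (2023). We also use centered norm statistics as in Johnstone and Lu (2009), one-sided spectral bounds in the spirit of Cai and Zhang (2018), and the selection principle of Lepski (1990). The new tools are a semidefinite form of the exchange inequality, which makes centering possible under a correlated design, and a halving scheme that controls the bias in operator norm.

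**Organization.** Section 2 describes the estimators, Section 3 states the results, and Section 4 discusses what remains open. Section 5 contains the proofs.

**Notation.** We assume $N\ge3$ and set $\xi=8\ell$. The Schatten-$q$, Frobenius and operator norms are $\|\cdot\|_q$, $\|\cdot\|_F$ and $\|\cdot\|_{\rm op}$. A subscript on $X$, $Y$ or $Z$ selects columns. We write $P_T$ for the projector onto the span of $X_T$, and $X_T^+$ for the pseudo-inverse padded with zero rows to size $p\times n$. For $J\subset[m]$, $\Pi_J$ is the coordinate projector. For a subspace or an orthonormal matrix $U$, $P_U$ is the associated projector, and $P^\perp=I-P$. Constants in $\lesssim$ depend only on the constant $K$ introduced below and, in lower bounds, on $\gamma$.

## 2 Methodology

In this section the data are rescaled to have unit noise variance. Outputs are scaled back at the end.

### 2.1 Main Algorithm

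The estimator alternates between the two sides of $XA$, using a row-sparse regression routine $\mathrm{Reg}$. It works with independent copies $Y^{(1)},\dots,Y^{(6)}$ of the response, generated from $Y$ as in Section 3.1.

**Algorithm 1.**

1. Compute orthonormal matrices $U_{(0)}$ and $V_{(0)}$ from the first three copies, as in Section 2.3.
2. Let $B_{(1)}=\mathrm{Reg}(X,Y^{(4)}V_{(0)})$. Let $U_{(1)}$ be an orthonormal basis of the column space of $[U_{(0)},XB_{(1)}]$.
3. Let $C_{(1)}=\mathrm{Reg}(I_m,Y^{(5)\prime}U_{(1)})$. Let $V_{(1)}$ be an orthonormal basis of its column space.
4. Let $B_{(2)}=\mathrm{Reg}(X,Y^{(6)}V_{(1)})$. Output $\widehat A=B_{(2)}V_{(1)}'$.

A routine given an empty matrix returns an empty result. The only model parameter the algorithm uses is $\sigma$.

### 2.2 Group Sparse Regression

Let $W$ be an $n\times\rho$ response matrix.

**Exchange search.** The routine $\mathrm{Swap}_t(X,W)$ starts from $T=[t]$. In each step it maximizes $\|P_TW\|_F^2$ over the current set and all sets obtained from it by exchanging one element. It returns the set reached after $\lceil t\log(1+t\|W\|_F^2)\rceil$ steps.

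**Choice of size.** For $t\in[p]$, let $T_t=\mathrm{Swap}_t(X,W)$ and define
$$G(T)=\|P_TW\|_F^2-\rho\operatorname{rank}(X_T),\qquad x_t=t\log\frac{ep}t+\xi,\qquad\pi_t=\sqrt{\rho tx_t}+x_t.$$
The routine $\mathrm{Select}(X,W)$ returns $T_t$ for the smallest $t$ such that
$$G(T_t)+6\pi_t\ge\max_{t'}\{G(T_{t'})-6\pi_{t'}\}.$$

**Halving.** The omitted rows may all point in a few directions of $\mathbb R^\rho$. We therefore repeat the selection on the half of the directions in which the residual is largest.

Let $\rho_0=\rho$ and $\rho_{i+1}=\lfloor\rho_i/2\rfloor$, and let $i_*$ be the first index with $\rho_{i_*}\le\xi$. Put $v_i=16\{1+\min(i,i_*-i)\}^2$. Generate independent copies of $W$: two copies $W^{(i)},\widetilde W^{(i)}$ with noise variance $v_i$ for each $0\le i\le i_*$, and one copy $W^\circ$ with noise variance 2. Starting from $O_0=I_\rho$, do the following for $i=0,\dots,i_*$.

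- Set $T^{(i)}=\mathrm{Select}(X,W^{(i)}O_i/\sqrt{v_i})$.
- If $i<i_*$, take a full ordered basis $[O^+,O^-]$ of right singular vectors of $P_{T^{(i)}}^\perp\widetilde W^{(i)}O_i$, with the leading $\rho_{i+1}$ in $O^+$. Set $O_{i+1}=O_iO^+$ and $F_i=O_iO^-$.

With $F_{i_*}=O_{i_*}$, the matrix $[F_0,\dots,F_{i_*}]$ is orthogonal. Define
$$\mathrm{Reg}(X,W)=\sum_{i=0}^{i_*}X_{T^{(i)}}^+W^\circ F_iF_i'.$$
The number of linear algebra operations in each routine is polynomial in the dimensions and in the logarithm of the norm of its input.

### 2.3 Initialization

Let $\eta(a,b)=2\sqrt a\,\delta+9\delta^2$, where $\delta=\sqrt b+\sqrt{2\xi}$. For a matrix $W$ with $a$ rows and a subspace $\mathcal L$, let $\mathrm{Spec}(W,\mathcal L)$ be the span of the eigenvectors of $P_{\mathcal L}W'WP_{\mathcal L}$ whose eigenvalues exceed $a+\eta(a,\dim\mathcal L)$. Compute
$$J_0=\{l:|X_j'Y_l^{(1)}|>\sqrt{2\xi}\|X_j\|\text{ for some }j\},$$
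$$T_a=\mathrm{Select}(X,Y^{(2)}_{J_0}),\qquad T_b=\mathrm{Select}(X,Y^{(2)}),\qquad J_1=\mathrm{Select}(I_m,Y^{(2)\prime}).$$
With $W=Y^{(3)}$, let $U_{(0)}$ be an orthonormal basis of
$$\mathrm{Spec}(W_{J_0}',\operatorname{span}X_{T_a})+\mathrm{Spec}(W',\operatorname{span}X_{T_b})+\mathrm{Spec}(W',\mathbb R^n),$$
and let $V_{(0)}$ be one of $\mathrm{Spec}(W,\mathbb R^{J_1})+\mathrm{Spec}(W,\mathbb R^m)$.

### 2.4 A Deterministic Version

The next algorithm uses the same $Y$ throughout. Its inputs are $r$, $k$ and the working size $t_*$ defined in Section 3.1.

**Algorithm 2.**

1. Use one of two starts.
   - (a) Let $J_0$ index the $k$ largest values of $\|Y_l\|$. Let $V_0$ hold the $r$ leading right singular vectors of $Y\Pi_{J_0}$.
   - (b) Let $J_0$ index the $k$ largest values of $\max_j|X_j'Y_l|$. Let $V_0$ hold the columns of $I_m$ indexed by $J_0$.
2. Let $T_1=\mathrm{Swap}_{t_*}(X,YV_0)$. Let $U_1$ hold the $r$ leading left singular vectors of $P_{T_1}YV_0$.
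3. Let $J=\mathrm{Swap}_{2k\wedge m}(I_m,Y'U_1)$. Let $V_1$ hold the $r$ leading left singular vectors of $\Pi_JY'U_1$.
4. Let $T_2=\mathrm{Swap}_{t_*}(X,YV_1)$. Output $\widehat A=X_{T_2}^+YV_1V_1'$.

Singular vectors are always chosen in the range of the projector involved.

## 3 Theoretical Properties

### 3.1 Minimax Upper Bounds

Following Ma, Ma and Sun, let $\Theta(s,k,r,d,\gamma)$ consist of the matrices of rank $r$ with at most $s$ nonzero rows, at most $k$ nonzero columns, and nonzero singular values in $(d,\gamma d]$. Define
$$H=s\log\frac{ep}s+k\log\frac{em}k,\qquad\Psi_q=r^{2/q}(s+k)+r^{(2/q-1)_+}H.$$
Theorem 3 shows that $\sigma^2\Psi_q$ is the minimax rate.

The additional cost of our estimator is $\Gamma_q$. It equals $0$ for $q\le2$. For $q>2$ it equals $g_q(s,p,n)+g_q(k,m,m)$, where
$$g_q(s,p,n)=\alpha^{2/q}(\alpha\wedge\beta)^{1-2/q},\qquad\alpha=s\sqrt{r\log(ep/s)},\qquad\beta=\sqrt{nr}+s\ell.$$
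The relevant signal level is
$$\tau=(s\sqrt\ell\wedge\sqrt n)(k\sqrt\ell\wedge\sqrt m)+(s+k)\ell.$$

**Independent sample generation.** If $\sum_iv_i^{-1}\le1$, then $\operatorname{diag}(v_i)-\mathbf1\mathbf1'$ is positive semidefinite. Adding an independent Gaussian vector with this covariance to an $N(\theta,1)$ observation gives independent $N(\theta,v_i)$ observations. We apply this entrywise. The six copies in Algorithm 1 use $v_i=6$, and the variances in $\mathrm{Reg}$ also satisfy the constraint.

**The design matrix.** With Gaussian noise we first express the data in an orthonormal basis of the column space of $X$. Thus $n=\operatorname{rank}(X)\le p$, except in Theorem 2.

Let $\kappa_-(l)$ and $\kappa_+(l)$ be the minimum and maximum of $\|Xb\|$ over unit vectors with at most $l$ nonzero entries.

**Condition 1.** For some integer $t$ and constant $K$,
$$K^{-1}\le\kappa_-(s+t)\le\kappa_+(s)\le K,\qquad t\ge2s\,\kappa_+^4(s)/\kappa_-^4(s+t).$$

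Write $\mu=\kappa_-^2(s+t)$, $\nu=\kappa_+^2(s)$, $\kappa=\nu/\mu$ and $t_*=\lceil2\kappa^2s\rceil\wedge p$. Then $s\le t_*\le t$ and $t_*\lesssim s$.

**Theorem 1.** *Let $Z$ have i.i.d. $N(0,\sigma^2)$ entries and let Condition 1 hold. There are constants $C_0,C$, depending only on $K$, with the following property. Let $A$ have at most $s$ nonzero rows, at most $k$ nonzero columns and rank at most $r$. Let $A_-$ be the part of its singular value decomposition with $\sigma_i^2(A)\le C_0\sigma^2\tau$. With probability at least $1-1/N$, Algorithm 1 satisfies*
$$L_q\le C\sigma^2(\Psi_q+\Gamma_q)+C\|A_-\|_q^2\qquad\text{for all }q\in[1,\infty].$$
*In particular, if $d^2\ge C_0\sigma^2\tau$, the last term vanishes on $\Theta(s,k,r,d,\gamma)$ for every $\gamma$.*

The bound is then of order $\sigma^2\Psi_q$ for $q\le2$, and at most of order $\sigma^2\sqrt\ell\,\Psi_q$ for $q\le4$. It is of order $\sigma^2\Psi_q$ for all $q$ if $r\lesssim\log(ep/s)\wedge\log(em/k)$.

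**Remark 1.** The design condition behind (2) requires $s_*\ge2s$, $K^{-1}\le\kappa_\pm(s_*)\le K$, and
$$\kappa_+^2(s_*)-\kappa_-^2(2s_*)<c\,\kappa_-^2(s_*),\qquad c=\tfrac16\sqrt{s_*/s-1}.$$
It implies Condition 1 with $2K$ in place of $K$.

- If $c\ge1/3$, take $t=s_*-s=36c^2s$ and use $\kappa\le1+c\le4c$.
- If $1/6\le c<1/3$, take $t=2s_*-s=(1+72c^2)s$. Then $\kappa_-^2(2s_*)\ge(1-c)\kappa_+^2(s_*)$, and $(1+72c^2)(1-c)^2\ge25/12$.

When the sample size is at least $\ell$, (3) with a large constant implies $\sigma_r^2(A)>C_0\sigma^2\tau$. In that case Theorem 1 contains (2).

**Remark 2.** DPP cannot attain these rates. Take $X=I_p$ and $s\ge2r$. Let $A$ consist of a large multiple of $I_r$ and $s-r$ further rows equal to $\sigma\sqrt r\,e_1'$. The last group Lasso step of DPP thresholds row norms at $4\sigma(\sqrt r+2\sqrt\ell)$, on a fresh copy with noise level $2\sigma$. With probability at least $1-1/N$, each further row has observed norm at most $\sigma(3\sqrt r+4\sqrt\ell)$ and is set to zero. Then $L_q\ge\sigma^2rs/2$ for every $q$.

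**Theorem 2.** *Let the entries of $Z$ be independent, with mean zero, variance $\sigma^2$ and $\mathbb E\exp\{Z_{ij}^2/(K\sigma)^2\}\le2$. Let Condition 1 hold and let $A\in\Theta(s,k,r,d,\gamma)$ for any $\gamma$. Assume $d^2\ge C_0\sigma^2(\Psi_2+k\sqrt{n\ell}+k\ell)$ for start (a), or $d^2\ge C_0\sigma^2sk\ell$ for start (b). With probability at least $1-1/N$, Algorithm 2 satisfies*
$$L_q\le C\sigma^2\left\{\Psi_q+\mathbf1_{\{q>2\}}\sqrt{r(s+k)H}\right\}\qquad\text{for all }q\in[1,\infty].$$
*Here $C_0$ and $C$ depend only on $K$.*

Since $H\le2(s+k)\ell$, this bound is also within a factor $C\sqrt\ell$ of $\sigma^2\Psi_q$ for $q\le4$.

### 3.2 Minimax Lower Bounds

**Theorem 3.** *Let the noise be Gaussian and let Condition 1 hold. Suppose $s\wedge k\ge2r$, $\gamma>1$ and $d^2\ge\sigma^2H$. For some $c=c(K,\gamma)>0$ and all $q\in[1,\infty]$,*
$$\inf_{\widehat A}\sup_{A\in\Theta(s,k,r,d,\gamma)}\mathbb P(L_q\ge c\sigma^2\Psi_q)\ge1/7.$$
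*An exhaustive search estimator has $L_q\lesssim\sigma^2\Psi_q$ for all $q$, with probability at least $1-1/N$.*

For efficient estimators we use a form of the bipartite planted clique conjecture (Brennan and Bresler, 2020, Conjecture 2.3). Algorithms may use real arithmetic and Gaussian sampling, and may depend on the parameters and the design.

**Hypothesis BPC.** Under the null, an $a\times b$ matrix has i.i.d. Bernoulli$(1/2)$ entries. Under the alternative, a uniformly chosen $u\times v$ submatrix is then set to one. Consider any sequence with $a,b\to\infty$ polynomially related, $u\le a^{1/2-\delta}$ and $v\le b^{1/2-\delta}$ for a fixed $\delta>0$. No sequence of randomized polynomial-time tests has total error eventually at most $1/2$.

For $q>2$, define
$$\Lambda_q=\sqrt r\left\{s^{2/q}(s\wedge\sqrt n)^{1-2/q}+k^{2/q}(k\wedge\sqrt m)^{1-2/q}\right\}.$$

**Theorem 4.** *Assume Hypothesis BPC. Fix $q\in(2,\infty]$, $\gamma>1$ and $c,\epsilon,K>0$. Consider Gaussian problems with $N\to\infty$, $r\ge N^c$, $2r\le s\le n$, $2r\le k$, $\|X_{[n]}\|_{\rm op}\le K$ and $d^2\ge\sigma^2\tau$. Every randomized estimator with running time polynomial in $N$ satisfies*
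$$\limsup_{N\to\infty}\ \sup_{A\in\Theta(s,k,r,d,\gamma)}\mathbb P(L_q>N^{-\epsilon}\sigma^2\Lambda_q)\ge1/4.$$

**Remark 3.** The condition on $X$ holds for the identity and, with high probability, for normalized Gaussian designs. The definitions give $\Gamma_q\lesssim\ell(\Psi_q+\Lambda_q)$. Under their joint assumptions, Theorems 1, 3 and 4 therefore identify the polynomial-time rate for $q>2$ as
$$\sigma^2\{r^{2/q}(s+k)+\Lambda_q\},$$
up to subpolynomial factors. If $r=N^{o(1)}$, the same conclusion follows from Theorems 1 and 3 alone.

## 4 Conclusion and Discussion

One adaptive polynomial-time estimator attains the minimax rate for $q\le2$ and nearly attains it up to $q=4$, under correlated designs. These results are unconditional. Only its optimality among efficient estimators for $q>4$ rests on Hypothesis BPC.

We do not know whether the factor of at most $\sqrt\ell$ for $2<q\le4$ can be removed, and we do not claim that $\tau$ is the smallest possible signal level. It would also be useful to obtain the adaptivity and the finer term $\Gamma_q$ of Theorem 1 for non-Gaussian noise. The tuning constants were chosen for the proofs and have not been tested numerically.

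## 5 Proofs

We take the noise variance to be one and put $M=XA$. Fix sets $S$ and $J_*$, of sizes $s$ and $k$, containing the nonzero rows and columns of $A$. Since $\log x\le\sqrt x$,
$$s+k\le H,\qquad\sqrt r\,\ell\le H.\tag{4}$$

We first state the tools. Lemma 1 and Proposition 1 are proved in Section 5.5. Both assume Condition 1, and both apply also to the design $I_m$ with sparsity $k$ and working size $2k\wedge m$.

**Lemma 1.** *For each $T$ of size $t_*$ there is a matrix $D_T\succeq0$, depending only on $X,S,T$ and with range in $\operatorname{span}X_{S\cup T}$, such that*
$$\operatorname{tr}D_T=t_*-s,\qquad\|D_T\|_F^2\le9t_*/4,\qquad\|D_T\|_{\rm op}\le3\kappa/2.$$
*For every matrix $W$, the set $\widehat T=\mathrm{Swap}_{t_*}(X,W)$ satisfies*
$$\|P_{\widehat T}W\|_F^2\ge\|P_SW\|_F^2+\min_T\|D_T^{1/2}W\|_F^2-1.\tag{5}$$

**Proposition 1.** *Let $W=XB+E\in\mathbb R^{n\times\rho}$, where $\rho\le N$, $B$ has at most $s$ nonzero rows, and $E$ is standard Gaussian. Put $x=s\log(ep/s)+\ell$.*

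*(i) With probability at least $1-3N^{-7}$, $T=\mathrm{Select}(X,W)$ satisfies $|T|\le t_*$ and*
$$\|P_T^\perp XB\|_F^2\lesssim\sqrt{\rho sx}+x.$$

*(ii) With probability at least $1-5N^{-6}$, $\widehat B=\mathrm{Reg}(X,W)$ satisfies $\widehat B-B=\Delta_1+\Delta_2$, where*
$$\|\Delta_1\|_{\rm op}^2\lesssim s+\rho,\qquad\|\Delta_2\|_F^2\lesssim\sqrt{\rho sx}+x,$$
$$\|\Delta_2\|_{\rm op}^2+\|X(\widehat B-B)\|_{\rm op}^2\lesssim\sqrt{n\rho}+\rho+s\ell.$$

**Lemma 2.** *Let $W=R+E\in\mathbb R^{a\times b}$ with $E$ standard Gaussian, and let $\eta=\eta(a,b)$. With probability at least $1-3e^{-\xi}$, all unit vectors $v$ satisfy*
$$\left|\|Wv\|^2-a-\|Rv\|^2\right|\le\tfrac12\|Rv\|^2+\eta.\tag{6}$$
*Whenever (6) holds, the projector $P$ onto the $j$ leading right singular vectors of $W$ satisfies*
$$\|RP^\perp\|_{\rm op}^2\le3\sigma_{j+1}^2(R)+4\eta.\tag{7}$$

*Proof.* Let $\delta=\sqrt b+\sqrt{2\xi}$ and let $P_R$ project onto the column space of $R$. The Gaussian singular value bounds of Davidson and Szarek (2001) give $|\|Ev\|-\sqrt a|\le\delta$ for all unit $v$, and $\|P_RE\|_{\rm op}\le2\delta$, with the stated probability. Since $2|\langle Rv,Ev\rangle|\le\frac12\|Rv\|^2+8\delta^2$, (6) follows.

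By the min-max principle, (6) gives $\sigma_{j+1}^2(W)-a\le\frac32\sigma_{j+1}^2(R)+\eta$. Applying the lower bound in (6) to vectors with $Pv=0$ gives (7). ∎

Apply (6) within a fixed subspace $\mathcal L$. It shows that $\mathcal V=\mathrm{Spec}(W,\mathcal L)$ meets $\ker R$ trivially, and that $\|Rv\|^2\le4\eta$ for unit $v\in\mathcal L$ orthogonal to $\mathcal V$. Hence
$$\dim\mathcal V\le\operatorname{rank}R,\qquad\|RP_{\mathcal V}^\perp\|_{\rm op}\le\|RP_{\mathcal L}^\perp\|_{\rm op}+2\sqrt{\eta(a,\dim\mathcal L)}.\tag{8}$$

### 5.1 Proof of Theorem 1

Each step uses a fresh copy, so Proposition 1 and (8) apply conditionally on the earlier steps. We also require $|X_j'Z_l^{(1)}|\le\sqrt{2\xi}\|X_j\|$ for all $j,l$. The total failure probability is at most $22N^{-6}\le1/N$, and we work on the complementary event.

By (8), $U_{(0)}$ and $V_{(0)}$ have at most $3r$ and $2r$ columns. So $U_{(1)}$ and $V_{(1)}$ have at most $5r$ columns.

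**Analysis of the regressions.** Consider Proposition 1(ii) with $\rho\le5r$. By (4),
$$\sqrt{rsx}+x\le\alpha+\sqrt r(s+\ell)+x\lesssim\alpha+H.$$
Thus $\|\Delta_1\|_q^2\lesssim r^{2/q}s$, $\|\Delta_2\|_F^2\lesssim\alpha+H$ and $\|\Delta_2\|_{\rm op}^2\lesssim\beta$.

For $q\le2$, use $\alpha\le rs+H$ and $\|\Delta_2\|_q^2\le(5r)^{2/q-1}\|\Delta_2\|_F^2$. For $q>2$, we have $\|\Delta_2\|_q^2\lesssim H$ if $\alpha\le H$. Otherwise the inequality $\|\Delta_2\|_q\le\|\Delta_2\|_F^{2/q}\|\Delta_2\|_{\rm op}^{1-2/q}$ gives $\|\Delta_2\|_q^2\lesssim g_q(s,p,n)$. The design $I_m$ is treated in the same way. Therefore, for all $q$,
$$\|B_{(2)}-AV_{(1)}\|_q^2+\|C_{(1)}-M'U_{(1)}\|_q^2\lesssim\Psi_q+\Gamma_q.\tag{9}$$

**Analysis of $U_{(1)}$.** We show that
$$\|P_{U_{(1)}}^\perp M\|_{\rm op}^2\lesssim\tau.\tag{10}$$
There are four cases, according to the value of the product in $\tau$. In each we use $x\le3s\ell$, or its analogue for $k$.

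1. *The product is $sk\ell$.* We have $J_0\subset J_*$. For $l\notin J_0$, $\mu\|M_l\|^2\le\|X_S'M_l\|^2\le8s\nu\xi$, so $\|M_{J_0^c}\|_F^2\lesssim sk\ell$. Proposition 1(i) gives $\|P_{T_a}^\perp M_{J_0}\|_F^2\lesssim s\sqrt{k\ell}+s\ell$. Also $\eta(k,t_*)\lesssim sk\ell$. By (8), $\|P_{U_{(0)}}^\perp M\|_{\rm op}^2\lesssim\tau$.

2. *The product is $s\sqrt{m\ell}$.* Both $\|P_{T_b}^\perp M\|_F^2$ and $\eta(m,t_*)$ are $\lesssim s\sqrt{m\ell}+s\ell$. The same conclusion follows.

3. *The product is $k\sqrt{n\ell}$.* The transposed argument, with $J_1$, gives $\|MP_{V_{(0)}}^\perp\|_{\rm op}^2\lesssim\tau$.

4. *The product is $\sqrt{nm}$.* Here $\sqrt{n\ell}\le s\ell$ and $\sqrt{m\ell}\le k\ell$, so $\eta(n\vee m,n\wedge m)\lesssim\tau$. By (8), the conclusion of case 1 holds if $n\le m$, and that of case 3 holds otherwise.

The bound for $U_{(0)}$ implies (10) directly. The bound for $V_{(0)}$ arises only in cases 3 and 4, where $\sqrt{nr}\le\tau$. There Proposition 1(ii) gives $\|XB_{(1)}-MV_{(0)}\|_{\rm op}^2\lesssim\tau$, and (10) follows from
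$$P_{U_{(1)}}^\perp M=P_{U_{(1)}}^\perp\{(MV_{(0)}-XB_{(1)})V_{(0)}'+MP_{V_{(0)}}^\perp\}.$$

**Analysis of $V_{(1)}$.** Let $M_+=X(A-A_-)$, with pseudo-inverse $M_+^\dagger$, and put $P=P_{V_{(1)}}^\perp$. The matrices $M$ and $M_+$ agree on the row space of $M_+$, and $\|M_+^\dagger\|_{\rm op}^2\lesssim(C_0\tau)^{-1}$. For $C_0$ large, (10) therefore gives
$$P_{U_{(1)}}^\perp M_+=(P_{U_{(1)}}^\perp MM_+^\dagger)M_+,\qquad\|P_{U_{(1)}}^\perp MM_+^\dagger\|_{\rm op}\le\tfrac12.$$
It follows that $\|M_+P\|_q\le2\|U_{(1)}'M_+P\|_q$. Since $C_{(1)}'P=0$,
$$\|M_+P\|_q\le2\|C_{(1)}-M'U_{(1)}\|_q+2K\|A_-\|_q.\tag{11}$$

**Proof of Theorem 1.** We have $\widehat A-A=(B_{(2)}-AV_{(1)})V_{(1)}'-AP$ and $\|AP\|_q\le K\|M_+P\|_q+\|A_-\|_q$. Combining these with (9) and (11) proves the theorem. ∎

### 5.2 Proof of Theorem 2

**Lemma 3.** *Under the noise assumption of Theorem 2, with probability at least $1-1/(2N)$,*
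$$\sum_{i\le j}\sigma_i^2(P_TZ\Pi_J)\le C_1\{j(s+k)+H\}\quad\text{for all }|T|\le s+t_*,\ |J|\le3k,\ j\ge1.\tag{12}$$
*Any matrix of rank at most $2r$ whose singular values obey these bounds has squared Schatten-$q$ norm $\lesssim\Psi_q$.*

*Proof.* The square root of the left side is the supremum of $\langle Z,\Delta\rangle$ over $\Delta=P_T\Delta\Pi_J$ with rank at most $j$ and $\|\Delta\|_F=1$. This set has a $1/4$-net of size $e^{Cj(s+k)}$ (Candès and Plan, 2011, Lemma 3.1). A difference of two members splits into two orthogonal matrices of rank at most $j$, so the supremum is at most twice the maximum over the net. Each $\langle Z,\Delta\rangle$ is sub-Gaussian, there are at most $e^{CH}$ pairs $(T,J)$, and $H\ge\ell$. A union bound proves (12).

The bounds imply $\sum_i\{\sigma_i^2-C_1(s+k)\}_+\le C_1H$. The last claim follows from the triangle inequality in $\ell_{q/2}$ when $q\ge2$, and from Hölder's inequality when $q<2$. ∎

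Let $U$ and $V$ hold the left and right singular vectors of $M$, and write $\bar T=S\cup T$. Constants are chosen so that the further events below fail with total probability at most $1/(2N)$.

**Analysis of one exchange search.** Let $\widehat V$ be any orthonormal matrix with at most $2k$ nonzero rows. It may depend on the data. Put $W=Y\widehat V$ and $T=\mathrm{Swap}_{t_*}(X,W)$. By (5), for some $T'$,
$$\|(P_{\bar T}-P_T)W\|_F^2+\|D_{T'}^{1/2}W\|_F^2\le\|(P_{\bar T}-P_S)W\|_F^2+1.\tag{13}$$
Note that $(P_{\bar T}-P_T)M=P_T^\perp M$ and $(P_{\bar T}-P_S)M=0$. Dropping the second term of (13) and using the triangle inequality gives
$$\|P_TY\widehat V-M\widehat V\|_F\le3\|P_{\bar T}Z\widehat V\|_F+1.\tag{14}$$

Suppose further that $\widehat V$ has $r$ columns and $\|P_{\widehat V}^\perp V\|_F\le1/4$. We claim that
$$\|P_T^\perp M\widehat V\|_F^2\lesssim\omega:=\sqrt{rsH}+H.\tag{15}$$
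Rotating $\widehat V$ does not change $T$, so we may assume $\|\widehat V-V\|_F\le1/2$.

Let $R$ range over the deterministic matrices $D_T^{1/2}$, $P_{\bar T}-P_T$ and $P_{\bar T}-P_S$, for all $|T|=t_*$. There are at most $e^{CH}$ of them. Each has operator norm $\lesssim1$ and rank $\lesssim s$. The Hanson–Wright inequality (Rudelson and Vershynin, 2013), the sub-Gaussian tail bound and a union bound give, for all $R$,
$$\left|\|RZV\|_F^2-r\|R\|_F^2\right|\lesssim\omega,\qquad|\langle RMV,RZV\rangle|\lesssim\|RM\|_F\sqrt H.$$

By (12) with $j=1$, both $RZ(\widehat V-V)$ and $RZ(P_{\widehat V}V-V)$ have Frobenius norm $\lesssim\sqrt H$. Moreover,
$$\langle RM\widehat V,RZ\widehat V\rangle=\langle RMV,RZP_{\widehat V}V\rangle,\qquad\|RM\|_F\le2\|RM\widehat V\|_F.$$
Expanding $\|RW\|_F^2$ now yields
$$\left|\|RW\|_F^2-\|RM\widehat V\|_F^2-r\|R\|_F^2\right|\le\tfrac12\|RM\widehat V\|_F^2+C\omega.$$
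Insert this in (13). The terms $r\|R\|_F^2$ cancel, because $(|\bar T|-t_*)+(t_*-s)=|\bar T|-s$. This proves (15).

The same proof applies to $Y'\widehat U$ with design $I_m$, when the columns of $\widehat U$ lie in $\operatorname{span}X_T$ for some $|T|=t_*$. It gives (15) with $k$ in place of $s$.

**Analysis of $V_0$.** If $J_0$ omits a nonzero column of $M$, it contains a zero column whose score is at least as large.

For start (b), $\max_{j,l}|X_j'Z_l|\lesssim\sqrt\ell$. As in case 1 of Section 5.1, it follows that $\|MP_{V_0}^\perp\|_F^2\lesssim sk\ell$.

For start (a), Bernstein's inequality and the sub-Gaussian tail bound give, for all $l$,
$$\left|\|Y_l\|^2-n-\|M_l\|^2\right|\le\tfrac12\|M_l\|^2+C(\sqrt{n\ell}+\ell).$$
Hence $\|M_{J_0^c}\|_F^2\lesssim k(\sqrt{n\ell}+\ell)$. Bernstein's inequality on a net of each $k$-dimensional coordinate sphere gives $|\|Zv\|^2-n|\lesssim\sqrt{nk\ell}+k\ell$ for all $k$-sparse unit $v$. For these vectors, (12) gives $\|P_SZv\|^2\lesssim H$. Thus (6) holds for $Y_{J_0}$ with $\eta\lesssim\sqrt{nk\ell}+k\ell+H$, and (7) applies with $j=r$.

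For either start and $C_0$ large, $\|MP_{V_0}^\perp\|_{\rm op}\le\sigma_r(M)/2$. Consequently $\sigma_r(MV_0)\ge d/(2K)$.

**Analysis of $U_1$ and $V_1$.** By (12) and (14), $\|P_{T_1}YV_0-MV_0\|_F^2$ is $\lesssim\Psi_2$ for start (a) and $\lesssim sk\ell$ for start (b). The Eckart–Young theorem gives
$$\|P_{U_1}^\perp U\|_F\le\frac{2\|P_{T_1}YV_0-MV_0\|_F}{\sigma_r(MV_0)}\le\frac14.$$
So the transposed form of (15) applies to step 3. Write $\Phi_q=\Psi_q+\mathbf1_{\{q>2\}}\sqrt{r(s+k)H}$, and note that $\sqrt{r(s+k)H}\le\Psi_2$. Since $\sigma_r(U_1'U)\ge1/2$, Lemma 3 and (15) give
$$\|MP_{V_1}^\perp\|_q\le2\|\Pi_JY'U_1-M'U_1\|_q\le2\|\Pi_JZ'U_1\|_q+2\|\Pi_J^\perp M'U_1\|_q\lesssim\sqrt{\Phi_q}.$$
Both signal conditions imply $d^2\gtrsim C_0\Psi_2$. Taking $q=2$ therefore shows that $\|P_{V_1}^\perp V\|_F\le1/4$, and (15) applies to step 4.

**Proof of Theorem 2.** We have
$$X(\widehat A-A)=P_{T_2}ZP_{V_1}-P_{T_2}^\perp MP_{V_1}-MP_{V_1}^\perp.$$
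Each term has rank at most $r$. Their squared Schatten-$q$ norms are $\lesssim\Phi_q$, by Lemma 3, (15) and the preceding paragraph respectively. The nonzero rows of $\widehat A-A$ lie in $S\cup T_2$, so Condition 1 completes the proof. ∎

### 5.3 Proof of Theorem 3

The upper bound adapts the search estimators of Ma and Wu (2015a) and Cai, Ma and Wu (2015). Choose any $\widehat A$ that satisfies the rank and sparsity constraints and whose residual $Y-X\widehat A$ satisfies (12) in place of $Z$. On the event of Lemma 3, $A$ is feasible. Let $T$ and $J$ be the unions of the row and column supports of $A$ and $\widehat A$. Then
$$X(\widehat A-A)=P_T\{Z-(Y-X\widehat A)\}\Pi_J.$$
This matrix has rank at most $2r$ and obeys the bounds (12) with constant $4C_1$. Lemma 3 and Condition 1 give the result.

For the lower bound, put $d'=(1+\gamma)d/2$ and
$$A(B)=\begin{pmatrix}d'I_r&0\\B&0\end{pmatrix},\qquad B\in\mathbb R^{(p-r)\times r}.\tag{16}$$
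This matrix lies in $\Theta$ if $B$ has at most $s-r$ nonzero rows and $\|B\|_{\rm op}\le(\gamma-1)d/2$. Within a family $\mathcal B$ of such matrices, Kullback–Leibler divergences are at most $2K^2\max_{\mathcal B}\|B\|_F^2$.

We use Birgé's lemma (Massart, 2007, Corollary 2.18): if $|\mathcal B|\ge2$ and all divergences are at most $\frac12\log|\mathcal B|$, every test errs with probability at least $1/(2e+1)>1/7$ under some member. The two families below meet all these requirements for a small constant $\epsilon=\epsilon(K,\gamma)$, because $d^2\ge H$.

*A fixed support.* Let $D=r(s-r)$. At least half of the $(s-r)\times r$ sign matrices have operator norm at most $C\sqrt s$. Pack this set greedily at Hamming distance $D/4$, starting from an opposite pair. By Hoeffding's inequality, this gives at least $\max(2,e^{D/8}/2)\ge e^{D/16}$ matrices. Multiply them by $\epsilon$.

Every difference $\Delta$ has rank at most $r$, $\|\Delta\|_F^2\ge\epsilon^2D$ and $\|\Delta\|_{\rm op}^2\lesssim\epsilon^2s$. A constant fraction of its $r$ singular values are therefore of order $\epsilon\sqrt s$. Hence $\|\Delta\|_q^2\gtrsim r^{2/q}s$.

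*An unknown support.* Let $r'=r$ if $q\le2$ and $r'=1$ otherwise. Put $u=\lfloor(s-r)/r'\rfloor$, $D=ur'$ and $g=\lfloor(p-r)/D\rfloor$. Then $D\asymp s$ and $\log(2g)\asymp\log(ep/s)$. Form $D$ disjoint groups of $g$ rows, and assign $u$ groups to each of the first $r'$ columns. In each group, place one entry $\pm\epsilon\sqrt{\log(2g)}$ in the assigned column.

The Gilbert–Varshamov bound gives at least $(2g)^{cD}$ such matrices that differ pairwise in at least $D/4$ groups. Their differences have rank at most $r'$, $\|\Delta\|_F^2\gtrsim D\log(2g)$ and $\|\Delta\|_{\rm op}^2\lesssim u\log(2g)$. As before, $\|\Delta\|_q^2\gtrsim r^{(2/q-1)_+}s\log(ep/s)$.

Placing $B'$ to the right of $d'I_r$ gives the same two bounds with $(k,m)$ in place of $(s,p)$. The largest of the four is of order $\Psi_q$. ∎

### 5.4 Proof of Theorem 4

Suppose an estimator has failure probability at most $1/4$ for all large $N$. Along a subsequence, one of the two terms of $\Lambda_q$ is at least $\Lambda_q/2$. Assume first that it is the term in $s$. Set
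$$\delta=\frac\epsilon4\wedge\frac c8,\quad s_0=s\wedge\sqrt n,\quad u=\lfloor N^{-\delta}s_0\rfloor,\quad v=\lfloor N^{-\delta}\sqrt r\rfloor,\quad h=\lceil s/s_0\rceil.$$
Since $s_0^2\ge s$, for large $N$ we have
$$hu\le2N^{-\delta}s\le s-r,\qquad uv/h\gtrsim N^{c/4},\qquad h^{2/q}uv\gtrsim N^{-2\delta}\Lambda_q.\tag{17}$$
We construct a test for a $u\times v$ biclique in an $(n-r)\times r$ matrix. These parameters fall under Hypothesis BPC.

**Gaussian data.** This step follows Ma and Wu (2015b). Let $\theta=1/\ell$ and let $\varphi$ be the standard normal density. Replace each one by an $N(\theta,1)$ variable. Replace each zero by a draw from the density proportional to $\{2\varphi(z)-\varphi(z-\theta)\}_+$, obtained by rejection sampling.

The discarded negative part lies in $z>\ell\log2$ and has mass at most $e^{-c'\ell^2}$. Up to total variation $o(1)$, the result is therefore standard Gaussian noise plus $\theta$ on the planted block, if there is one. We work with this exact law.

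Add and subtract an independent standard Gaussian matrix, and divide by $\sqrt2$. This gives $W^\pm=B_1+E^\pm$ with independent standard noises. Under the null $B_1=0$. Under the alternative, $B_1$ equals $\theta/\sqrt2$ on the block and zero elsewhere.

**The test.** As in Kothari, Vempala, Wein and Xu (2023), we hide the unknown block among others. Draw independent blocks $B_2,\dots,B_h$ from the alternative law of $B_1$, and put $B=\sum_iB_i$. We can compute $B+E^+$.

Let $\widetilde X=X_{\{r+1,\dots,n\}}/K$, and let $E$ be a fresh standard Gaussian matrix. Take the first $r$ columns of $Y$ to be
$$d'X_{[r]}+\widetilde X(B+E^+)+(I-\widetilde X\widetilde X')^{1/2}E,$$
and fill the other columns with noise. This is model (1) with coefficient matrix $A(B/K)$ from (16), where $B$ is padded with zero rows.

Run the estimator. Let $\widehat B$ be $K$ times the block of its output that corresponds to $B$, and let $\widetilde B$ be the rank-$h$ truncated singular value decomposition of $\widehat B$. Reject the null if
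$$\langle W^-,\widetilde B\rangle>\ell\|\widetilde B\|_F.$$
Under the null, $W^-$ is independent of $\widetilde B$, so the rejection probability is $o(1)$.

**Power.** Put $\lambda^2=\|B_1\|_F^2=\theta^2uv/2$. By the Chernoff bound, with probability $1-o(1)$ each row meets at most $\ell^2$ blocks and each column meets at most $6hv/r+\ell^2$. The squared operator norm is at most the largest row sum times the largest column sum, so
$$\|B\|_{\rm op}^2\le6huv^2/r+\ell^2uv=o(s+s_0\sqrt r)=o(\tau).$$
Together with (17), this shows that $A(B/K)\in\Theta$. Each entry lies in at most $\ell^2$ blocks, so Cauchy–Schwarz also gives, for every matrix $\Delta$,
$$\|B\|_F^2\le\ell^2h\lambda^2,\qquad\sum_i\langle B_i,\Delta\rangle^2\le\ell^2\lambda^2\|\Delta\|_F^2.\tag{18}$$

Take $\Delta=\widetilde B-B$. It has rank at most $2h$, and $\|\Delta\|_q\le2\|\widehat B-B\|_q$. When the estimator succeeds, (17) gives
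$$\|\Delta\|_F^2\lesssim h^{1-2/q}N^{-\epsilon}\Lambda_q\lesssim N^{-\epsilon/2}\ell^2h\lambda^2.$$
By (18), only an $o(1)$ fraction of the indices have $|\langle B_i,\Delta\rangle|>\lambda^2/2$.

The blocks are exchangeable, and the estimator sees them only through their sum. Also $\langle B_1,B\rangle\ge\lambda^2$, since all entries are nonnegative. Thus, with probability at least $3/4-o(1)$,
$$\frac{\langle B_1,\widetilde B\rangle}{\|\widetilde B\|_F}\ge\frac{\lambda}{4\ell\sqrt h}\gtrsim\frac{N^{c/8}}{\ell^2}.$$
As $E^-$ is independent of $(B_1,\widetilde B)$, the total error of the test is at most $1/4+o(1)$. This contradicts Hypothesis BPC.

If the term in $k$ dominates, replace $(s,n)$ by $(k,m)$ in the choice of parameters and put $\widetilde X=X_{[r]}/K$. Let the first $r$ columns of $Y$ be $d'X_{[r]}$ plus noise, and let the others be $\widetilde X(B+E^+)'+(I-\widetilde X\widetilde X')^{1/2}E$. The rest of the argument is unchanged. ∎

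### 5.5 Results on Group Sparse Regression

**Proof of Lemma 1.** If $S\subset T$, set $Q_T=0$ and $D_T=P_T-P_S$. Otherwise $t_*<p$, so $t_*\ge2\kappa^2s$. The sets $S_1=S\setminus T$ and $T_1=T\setminus S$ then satisfy
$$|T_1|\ge(t_*/s)|S_1|\ge2\kappa^2|S_1|.\tag{19}$$

For $j\in S_1$, write $z_j=P_T^\perp X_j=X_j-Xc^j$ with $c^j$ supported on $T$, and let $h_j=\|z_j\|^2$. Then $\mu(1+\|c^j\|^2)\le h_j\le\nu$. Define
$$w_j=\frac{3h_j}{2\mu},\qquad Q_T=\sum_{j\in S_1}\frac{w_j}{|T_1|}\sum_{i\in T_1}(P_{T-i+j}-P_T),\qquad D_T=Q_T+P_T-P_S,$$
where $T-i+j$ is the set obtained by exchanging $i$ for $j$.

*Positivity.* Fix $y\in\mathbb R^n$. Write $P_Sy=Xa$ and $P_Ty=Xb$, with $a$ and $b$ supported on $S$ and $T$. Put $e=P_T^\perp y$ and $g=X'e$, so that $g_T=0$. Then
$$y'(P_S-P_T)y=2g'(a-b)-\|X(a-b)\|^2\le\frac{\|g_{S_1}\|^2}\mu-\mu\|b_{T_1}\|^2.\tag{20}$$

For any real $\zeta$, the vector $Xb+\zeta z_j-(b_i-\zeta c_i^j)X_i$ lies in $\operatorname{span}X_{T-i+j}$. Since $X_i$ is orthogonal to $e$ and $z_j$,
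$$y'(P_{T-i+j}-P_T)y\ge2\zeta g_j-\zeta^2h_j-\nu\left\{\tfrac43b_i^2+4\zeta^2(c_i^j)^2\right\}.$$
We have $\nu\|c^j\|^2\le\kappa h_j-\nu\le(\kappa-1)h_j$. By (19), $4(\kappa-1)/|T_1|\le1/2$. Averaging over $i\in T_1$ and choosing $\zeta=2g_j/(3h_j)$ therefore gives the lower bound
$$\frac{2g_j^2}{3h_j}-\frac{4\nu\|b_{T_1}\|^2}{3|T_1|}.$$
Multiply by $w_j\le3\kappa/2$, sum over $j$, and use (19). This shows that $y'Q_Ty$ is at least the right side of (20). Hence $D_T\succeq0$.

*Trace and norms.* All projectors in $Q_T$ have rank $t_*$, so $\operatorname{tr}D_T=t_*-s$. Since $P_{T-i+j}\preceq P_T+z_jz_j'/h_j$,
$$D_T\preceq P_T+\frac3{2\mu}P_T^\perp X_{S_1}X_{S_1}'P_T^\perp.$$
The two terms have orthogonal ranges. The second has rank at most $s$ and operator norm at most $3\kappa/2$. Thus $\|D_T\|_{\rm op}\le3\kappa/2$ and $\|D_T\|_F^2\le t_*+9\kappa^2s/4\le9t_*/4$.

*Convergence.* Let $F(T)=\|P_TW\|_F^2$ and $F^*=F(S)+\min_T\|D_T^{1/2}W\|_F^2$. For every $T$ of size $t_*$,
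$$\langle Q_T,WW'\rangle\ge F^*-F(T).$$
The left side is a nonnegative combination of exchange gains, with total weight at most $3\kappa s/2\le t_*$. Each step thus multiplies $(F^*-F(T))_+$ by at most $1-1/t_*$. The initial gap is at most $t_*\|W\|_F^2$, so the final gap is at most one. This is (5). ∎

**Proof of Proposition 1(i).** Let $S$ be a set of size $s$ containing the nonzero rows of $B$. Put $f(T)=\|P_T^\perp XB\|_F^2$ and $G_0=\|XB\|_F^2+2\langle XB,E\rangle$. Then
$$G(T)=G_0-f(T)-2\langle P_T^\perp XB,E\rangle+\|P_TE\|_F^2-\rho\operatorname{rank}(X_T).$$

We use Lemma 1 of Laurent and Massart (2000). For $a_i\ge0$ and independent standard normal $z_i$, the sum $\sum_ia_i(z_i^2-1)$ exceeds $2\|a\|\sqrt y+2y\max_ia_i$ with probability at most $e^{-y}$. It falls below $-2\|a\|\sqrt y$ with probability at most $e^{-y}$.

Since $\binom pte^{-x_t}\le e^{-\xi}$, with probability at least $1-2pe^{-\xi}$ every set $T$ of every size $t\ge1$ satisfies
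$$G(T)\le G_0-f(T)+2\sqrt{2f(T)x_t}+2\pi_t\le G_0-\tfrac12f(T)+6\pi_t.\tag{21}$$

Now let $t=t_*$. By the inequality of Anderson (1955), shifting a centered Gaussian law cannot increase the probability of a symmetric convex set. So the lower tail of $\|D_T^{1/2}W\|_F^2$ is bounded by that of $\|D_T^{1/2}E\|_F^2$. With probability at least $1-2e^{-\xi}$, we obtain
$$\min_T\|D_T^{1/2}W\|_F^2\ge\rho(t-s)-3\sqrt{\rho tx_t},\qquad\|P_SW\|_F^2\ge G_0+\rho s-2\sqrt{\rho tx_t}.$$
By (5), $G(T_{t_*})\ge G_0-6\pi_{t_*}$. Together with (21), this shows that $t_*$ passes the selection rule, so the selected size $\widehat t$ is at most $t_*$. The rule and (21) then give
$$G_0-\tfrac12f(T_{\widehat t})+12\pi_{\widehat t}\ge G(T_{\widehat t})+6\pi_{\widehat t}\ge G_0-12\pi_{t_*}.$$
As $\pi_t$ increases with $t$, $f(T_{\widehat t})\le48\pi_{t_*}\lesssim\sqrt{\rho sx}+x$. ∎

**Proof of Proposition 1(ii).** Apply part (i) and Lemma 2 in each round, conditionally on the earlier copies. There are at most $N$ rounds, so the total failure probability is at most $4N^{-6}$. Write $E^\circ$ for the noise in $W^\circ$, and decompose
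$$\widehat B-B=\sum_i\Omega_iF_i'+\Xi,\qquad\Omega_i=(X_{T^{(i)}}^+XB-B)F_i,\qquad\Xi=\sum_iX_{T^{(i)}}^+E^\circ F_iF_i'.$$

*Bias.* The nonzero rows of $\Omega_i$ lie in $S\cup T^{(i)}$, and $X\Omega_i=-P_{T^{(i)}}^\perp XBF_i$. The $F_i$ have orthogonal ranges. Hence, in both Frobenius and operator norm,
$$\Big\|\sum_i\Omega_iF_i'\Big\|^2+\Big\|X\sum_i\Omega_iF_i'\Big\|^2\lesssim\sum_i\|X\Omega_i\|^2.$$

Let $R_i=P_{T^{(i)}}^\perp XBO_i$. Part (i) gives $\|R_i\|_F^2\lesssim v_i(\sqrt{\rho_isx}+x)$. For $i<i_*$ we have $x\le3s\ell\le s\rho_i$, so the first term dominates. Using $v_i\le16(1+i)^2$, $\rho_i\le2^{-i}\rho$ and $v_{i_*}=16$, we get
$$\sum_i\|X\Omega_i\|_F^2\le\sum_i\|R_i\|_F^2\lesssim\sqrt{\rho sx}+x.$$

For $i<i_*$, apply (7) in the range of $P_{T^{(i)}}^\perp$ with $j=\rho_{i+1}$. Since $\rho_{i+1}+1\ge\rho_i/2$,
$$\|X\Omega_i\|_{\rm op}^2\le\frac{6\|R_i\|_F^2}{\rho_i}+4v_i\eta(n,\rho_i)\lesssim v_is\sqrt{\xi/\rho_i}+v_i(\sqrt{n\rho_i}+\rho_i).$$
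The first terms sum to $O(s)$, because $\rho_i\ge2^{i_*-1-i}\xi$ and $v_i\le16(1+i_*-i)^2$. The second terms sum to $O(\sqrt{n\rho}+\rho)$. In the last round $\rho_{i_*}\le\xi$, so $\|R_{i_*}\|_F^2\lesssim s\ell$. Altogether,
$$\sum_i\|X\Omega_i\|_{\rm op}^2\lesssim\sqrt{n\rho}+\rho+s\ell.$$

*Variance.* Condition on all copies except $W^\circ$. The matrices $E^\circ F_i$ are independent. For a unit vector $v$, $\Xi v$ is therefore centered Gaussian with covariance
$$2\sum_i\|F_i'v\|^2X_{T^{(i)}}^+(X_{T^{(i)}}^+)'.$$
This covariance has trace at most $2t_*/\mu$ and operator norm at most $2/\mu$. Gaussian concentration over a $1/2$-net of size $5^\rho$ shows that $\|\Xi\|_{\rm op}^2\le C(s+\rho)$ with probability at least $1/2$.

The map $E^\circ\mapsto\Xi$ is $\mu^{-1/2}$-Lipschitz in Frobenius norm. By Gaussian isoperimetry, with probability at least $1-e^{-\xi}$,
$$\Xi=\Xi_1+\Xi_2,\qquad\|\Xi_1\|_{\rm op}^2\lesssim s+\rho,\qquad\|\Xi_2\|_F^2\lesssim\ell.$$
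The same argument with $P_{T^{(i)}}$ in place of $X_{T^{(i)}}^+$ gives $\|X\Xi\|_{\rm op}^2\lesssim s+\rho+\ell$. Taking $\Delta_1=\Xi_1$ and $\Delta_2=\Xi_2+\sum_i\Omega_iF_i'$ completes the proof. ∎
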